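\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\OO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Rationality in Online Multi-Agent Path Finding\\ without Rerouting on a Fixed Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online Multi-Agent Path Finding (MAPF) without rerouting, where each agent receives its complete timed path at the moment it is revealed. For $m$ agents, all rational algorithms, in the sense of Ma (2021), are known to be $\Theta(m)$-competitive for flowtime. The lower bound uses a map that grows with $m$. We ask what can be achieved when the map is fixed and rationality is not required. For every fixed map, we give a deterministic algorithm that plans for one agent at a time, never changes a path, and is $\OO(\sqrt m\log m)$-competitive. The hidden constant depends on the map and is very large. We then show that, on a corridor with four vertices, every algorithm without rerouting has competitive ratio $\Omega(\sqrt{m\log m})$, even if it is randomized, while every rational one still has ratio $\Omega(m)$. On this map, our algorithm is thus optimal up to a factor of $\OO(\sqrt{\log m})$, and rationality costs a factor of $\sqrt m$ up to logarithms.
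\end{abstract}

\section{Introduction}

In online Multi-Agent Path Finding (MAPF) \citep{svancara}, agents show up over time and must cross a shared region without colliding. In many systems a path cannot be changed once it has been issued. An intersection manager, for example, grants each approaching vehicle a reservation in space and time \citep{dresner}, and later vehicles must fit around it. The intersection is built once and then serves an ever growing number $m$ of vehicles.

\citet{ma} began the competitive analysis of this problem. He calls an algorithm \emph{rational} if its plans always obey certain bounds derived from routing the agents one after another. He proves that all rational algorithms without rerouting are $\Theta(m)$-competitive for flowtime, using a corridor of length $m$ for the lower bound. He notes that an irrational algorithm tailored to that one instance does better on it, but argues that only rational algorithms deserve attention when future arrivals are unknown.

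In this paper, we ask whether rationality is itself the obstacle. On a fixed map, can an algorithm that never reroutes and knows nothing about the future beat the linear ratio on \emph{all} inputs, and by how much? We show that it can, and we determine the best ratio attainable on all fixed maps up to a factor of $\OO(\sqrt{\log m})$.

\subsection{Related Work}

\noindent\textbf{Online MAPF:} \citet{svancara} compare replanning strategies experimentally. The bounds of \citet{ma} are the closest earlier results. We know of no earlier sublinear flowtime ratio without rerouting, and of no earlier lower bound for this setting that covers irrational algorithms. \citet{kasaura} compute a periodic plan in advance, let arriving agents take its trajectories, and analyze the waiting times under stochastic arrivals. We also hand out trajectories of periodic plans, but adversarial arrivals force us to choose and mix such plans online.

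\noindent\textbf{Online Scheduling:} Irrevocable promises appear in lead-time quotation \citep{keskinocak} and in throughput maximization with commitment \citep{chen}. Scheduling on a fixed conflict graph has been studied for maximum response time \citep{irani} and for buffer size \citep{chrobak}, and square-root ratios are known for non-preemptive total flow time \citep{geng}. In these last three problems, a job need not be told at its release when it will run.

\noindent\textbf{Techniques:} We use the max-weight rule of \citet{tassiulas} with a quadratic potential, as is usual also under adversarial arrivals \citep{andrews}. Lemma~\ref{lem:stable} is similar in spirit to the fluctuation bounds of \citet{sharifnassab}, who compare max-weight with a fluid system of constant arrival rate. Lemma~\ref{lem:cycling} is a variant of the perceptron cycling theorem \citep{block,amaldi}. Lemma~\ref{lem:page} resembles the problem of keeping several stacks in one array \citep{knuth}. Turning a backlog into flowtime by appending a saturating stream is standard \citep{motwani}.

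\subsection{Assumptions and Contributions}

We keep the model of \citet{ma}, in which agents may wait outside the map before they start and disappear at their goals. The objective is flowtime throughout. The map is fixed, and \emph{constants hidden in asymptotic notation may depend on the map}. Those in our upper bound come from an exponentially large configuration graph, so the result concerns what is possible in principle and does not give a practical planner.

Our main contribution is a deterministic algorithm, STOCK, that is $\OO(\sqrt m\log m)$-competitive on every fixed map. It plans for one agent at a time, never reroutes, and does not know $m$. The difficulty is that time lost on a saturated map delays all later agents. STOCK reserves spare paths in advance and replenishes them efficiently once it has seen the demand. Spare paths are lost if their time passes, so large stocks must lie far in the future. The core of the proof shows that few agents ever need to draw on a large stock.

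Our second contribution is a pair of lower bounds on fixed corridors. Rational algorithms without rerouting have ratio $\Omega(m)$ already on three vertices. All algorithms without rerouting, including randomized ones, have ratio $\Omega(\sqrt{m\log m})$ on four vertices, so the upper bound cannot be improved to $\OO(\sqrt m)$. Table~\ref{tab:summary} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{l||c|c}
\hline
 & Rational algorithms & Best algorithm\\ \hline\hline
upper bound, every fixed map & $\OO(m)$ \citep{ma} & $\OO(\sqrt m\log m)$ [Thm.~\ref{thm:upper}]\\ \hline
lower bound, fixed corridor & $\Omega(m)$ [Thm.~\ref{thm:rational}] & $\Omega(\sqrt{m\log m})$ [Thm.~\ref{thm:lower}]\\ \hline
\end{tabular}
\caption{Flowtime competitive ratios without rerouting. The corridor has at least four vertices.}
\label{tab:summary}
\end{table}

\section{Online Multi-Agent Path Finding}

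The \emph{map} is a connected undirected graph $G$ with $n\ge2$ vertices. A \emph{corridor} is a path graph $v_0,\dots,v_{n-1}$. Agent $a_i$, for $i=1,\dots,m$, has a start vertex $s_i$, a goal vertex $g_i\ne s_i$, and an integer release time $r_i\ge 0$, with $r_1\le\dots\le r_m$. Its \emph{type} is the pair $(s_i,g_i)$, and $\mathit{dist}_i$ is the distance between these vertices. The algorithm learns of $a_i$ at time $r_i$.

A \emph{path} for $a_i$ begins at $s_i$ at a time $t^{(s)}_i\ge r_i$, waits or crosses one edge in each time step, and ends on first reaching $g_i$, at the arrival time $t^{(g)}_i$. The agent occupies a vertex only at times $t$ with $t^{(s)}_i\le t<t^{(g)}_i$. Two paths \emph{collide} if they occupy the same vertex at the same time or cross an edge in opposite directions in the same step. A \emph{solution} gives the agents pairwise collision-free paths. Its \emph{flowtime} is the sum of the \emph{service times} $t^{(g)}_i-r_i$.

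Let $\OPT$ be the smallest flowtime of a solution. Routing the agents one after another shows that $m\le\OPT\le nm^2$. An algorithm is \emph{$c(m)$-competitive} if its flowtime is always at most $c(m)\cdot\OPT$ plus a constant. For randomized algorithms, we take the expected flowtime on an instance fixed in advance. Logarithms are binary, and $L=\log(m+1)$.

We use the following classes of \citet{ma}. An algorithm in \textbf{PLAN-NEW} fixes the paths of all agents released at time $t$ irrevocably at time $t$. An algorithm in the subclass \textbf{PLAN-NEW-SINGLE} does so one agent at a time. Such an algorithm is \emph{optimally-rational} if each of its decisions minimizes the flowtime of the agents planned so far. It is \emph{rational} if its plan obeys a certain flowtime bound and a certain makespan bound at every release time. We need only one consequence of the latter bound:
\begin{quote}
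(R) If $r_1=0$ and $r_i\le\sum_{j<i}\mathit{dist}_j$ for all $i$, then, at each release time, every revealed agent is planned to arrive no later than the sum of the distances of all revealed agents.
\end{quote}

\section{Periodic Plans and Reservations}

We first show that finitely many periodic plans can imitate any solution, and that they can be laid out in time with little loss. Vectors are indexed by types, $e_\tau$ is the unit vector of type $\tau$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Modes}

A \emph{configuration} records which vertices are occupied and the types of their occupants. A \emph{transition} specifies a collision-free action for every occupant, removes the agents that reach their goals, and lets some new agents enter at free start vertices. Configurations and transitions form a finite directed multigraph. Let $\lambda\ge n$ be a common multiple of the lengths of its simple cycles. \emph{Frame} $f\ge 0$ is the time interval $[f\lambda,(f+1)\lambda)$.

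\begin{dfn}[Mode]
A \emph{mode} is a set of paths, called \emph{slots}, that start in frame $0$ and arrive by time $(n+1)\lambda$, such that all their translates by multiples of $\lambda$ are pairwise collision-free. Its \emph{vector} counts its slots by type.
\end{dfn}

There are finitely many modes, and every subset of a mode is a mode. A single shortest path that starts at time $0$ is a mode. Thus $0$ and every $e_\tau$ are mode vectors.

\begin{lem}\label{lem:modes}
Fix a solution, and let the vector $S_f$ count its agents that start before frame $f$. There are mode vectors $\mu^*_0,\mu^*_1,\dots$, at most $m$ of them nonzero, such that $\|S_f-\sum_{f'<f}\mu^*_{f'}\|=\OO(1)$ for all $f$.
\end{lem}

\begin{proof}
We first turn each simple cycle into a mode. Repeat the cycle forever, beginning in its base configuration at time $-1$, and take the paths of the agents that enter in frame $0$. Their translates are paths of distinct agents of this periodic run and do not collide. Following the agents for $\lambda$ steps defines a partial injection $\phi$ on the occupied vertices of the base configuration. If an agent enters in frame $0$ and occupies $v$ at time $\lambda-1$, then $v$ is not in the image of $\phi$. Hence $v,\phi(v),\phi^2(v),\dots$ are distinct, at most $n$ of them are defined, and the agent arrives by time $(n+1)\lambda$.

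The solution is a walk from the empty configuration at time $-1$, which we extend forever by the empty loop. Scan this walk and remove each simple cycle as soon as it closes. Whenever the collected copies of one cycle reach total length $\lambda$, discard them and output the vector of that cycle's mode. This vector counts exactly the agents that enter in the discarded transitions, so at most $m$ outputs are nonzero. At any point, only $\OO(1)$ scanned transitions have not been discarded. After $f\lambda$ transitions, there have thus been between $f-\OO(1)$ and $f$ outputs, and their sum is within $\OO(1)$ of $S_f$.
\end{proof}

\subsection{Pages}

To \emph{place} a mode in frame $f$ is to reserve its slots, shifted by $f\lambda$. Each frame receives at most one mode. Two placements cannot collide if they use the same mode or have at least $n$ frames between them.

\begin{lem}\label{lem:page}
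There is a constant $c_0$ such that any sequence of at most $B-c_0\log B$ modes can be placed online in an interval of $B\ge2$ frames, without collisions and with all slots arriving by the end of the interval.
\end{lem}

\begin{proof}
Let $K$ be the number of modes. By taking $c_0$ large, we may assume that $B\ge K(n+1)$. Cut the interval into $K$ \emph{lanes}, one for each mode, each followed by a block of $n$ \emph{guard} frames that stay unused. A mode is placed in the first frame of its lane, and this frame then leaves the lane.

If the lane is empty, first take a longest lane, say of length $b$. If $b\ge n+2$, turn its middle $n$ frames into a guard block, leave the left part to its owner, and make the right part the lane of the mode to be placed. Both parts are nonempty and have length at most $b/2$. Different modes are always separated by a guard block, and the interval ends with one.

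The largest lane length never grows and at least halves every $K$ splits, so there are $\OO(\log B)$ guard frames. The procedure fails only when all lanes are shorter than $n+2$, and then only $\OO(\log B)$ frames are unused.
\end{proof}

A \emph{page} is an interval of $B\ge B_0$ frames that is managed in this way. It is \emph{full} when it holds $\lfloor B-c_0\log B\rfloor$ modes. We choose the constant $B_0$ so that this number is at least $B/2$.

\subsection{The Calendar}

The \emph{calendar} is an initially empty list of consecutive pages that begins at frame $0$. A \emph{request}, made in some frame $t$, consists of a mode and a \emph{date} $d>t$. It is placed in the first non-full page that begins at frame $d$ or later. As long as there is no such page, we append a page of length $B_0+\lceil\sqrt y\rceil$. Here $y$ is the maximum of the number of requests so far and of all their values $d-t$, including the current request.

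\begin{lem}\label{lem:calendar}
Suppose that $y$ never exceeds $Y\ge2$ and that, for all integers $u\le t$,
\begin{equation}\label{eq:load}
\text{at most $t-u+H$ requests made in frames $\le t$ have dates $>u$.}
\end{equation}
Then every request with date $d$ is placed in a page that ends by frame $d+H+\OO(\sqrt Y\log Y)$.
\end{lem}

\begin{proof}
All pages have length at most $B=B_0+\lceil\sqrt Y\rceil$. Let the request be made in frame $t$ and placed in page $P$. Consider the maximal \emph{run} of consecutive pages immediately before $P$ that are full at this time. Let it have $p$ pages and begin at frame $w$. If $p=0$, then $w$ is the first frame of $P$.

The page before frame $w$, if there is one, has never been full. The current request and all requests in the run therefore have dates greater than $w-B$, which is also true if $w=0$. We apply (\ref{eq:load}) with $u=\min(w-B,t)$. Since a full page has $\OO(\log B)$ unused frames, $P$ begins by frame
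\[
w+(t-u+H)+\OO(p\log B)\le d+B+H+\OO(p\log B).
\]

It remains to show that $p=\OO(\sqrt Y)$. Fix $z\ge1$ and look at the calendar just after the last earlier request for which $y\le z$, if there is one. Let that request be made in frame $t'$. The full pages have total length at most $2z$. A page receives a successor only if it is full or begins before the date of the request being placed. Thus every non-full page except the last begins before frame $t'+z$. A page of the run that begins by frame $t'$ is already full, because it receives no later request. The pages of the run that exist at this point therefore have total length $\OO(z)$. So $\OO(\sqrt z)$ pages of the run were created while $z/2<y\le z$. Summing over $z=Y,Y/2,Y/4,\dots$ completes the proof.
\end{proof}

\section{Feasibility and STOCK}

Let $X$ be the finite set of differences of two mode vectors, and let $\alpha\ge1$ be the largest norm in $X$. The following lemma is proved in the appendix.

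\begin{lem}\label{lem:cycling}
There is a positive integer $c_1$ such that the following hold for every $R\ge1$ and every sequence $z_0,\dots,z_k$ with steps $\delta_t=z_{t+1}-z_t\in X$.
\begin{enumerate}
\item[(a)] If $z_0=0$ and $\ip{z_t}{\delta_t}\le R$ for all $t<k$, then $\|z_t\|\le c_1R$ for all $t\le k$.
\item[(b)] If $|\ip{z_t}{\delta_t}|\le R$ for all $t<k$, then $\|z_k-z_0\|\le c_1R$.
\end{enumerate}
\end{lem}

The algorithm \textbf{STOCK} uses two integer constants $\gamma\ge2$ and $\Gamma\ge1$, which we fix in Section~\ref{sec:upper} in this order. Let $\theta_j=\gamma^j$, and let $x$ denote the number of agents released so far. The algorithm has three parts.

\medskip\noindent\textbf{Orders.} The vector $Q\ge0$, initially zero, counts the agents for which no replacement slot has been ordered yet. The release of an agent of type $\tau$ is an \emph{event} with \emph{step} $\delta=e_\tau$. At the end of each frame, STOCK picks a mode whose vector $\mu$ maximizes $\ip Q\mu$ subject to $\mu\le Q$. If $\mu\neq0$, this is an \emph{order}, which is an event with step $\delta=-\mu$. Every event adds its step to $Q$. There are never more than $x$ orders so far.

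\medskip\noindent\textbf{Levels.} Each level $j\ge0$ has a vector $h_j$, initially zero. An event with step $\delta$ goes to the lowest level $j$ with $\ip{h_j}\delta\le\theta_j$, and $\delta$ is added to $h_j$. By construction and by Lemma~\ref{lem:cycling}(a), we always have
\begin{equation}\label{eq:h}
Q=\textstyle\sum_jh_j\qquad\text{and}\qquad\|h_j\|\le c_1\theta_j .
\end{equation}

\noindent\textbf{Batches.} Each level $j$ has a current \emph{scale} $\ell$, initially $0$, counters $k_{j0},k_{j1},\dots$, initially $1$, and at most one open \emph{batch}. An event that goes to level $j$ in frame $t$ is handled as follows.
\begin{enumerate}
\item If level $j$ has no open batch, open one with scale $\ell$ and date $d=t+2^\ell$. Request its \emph{stock}, which consists of $2c_1\theta_j$ single-slot modes of each type, all with date $d$.
\item Add the event to the open batch. If it is an order, request its mode with the date of the batch. If it is a release, give the agent an unused slot of its type that was requested for this batch.
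\item If the batch now has $k_{j\ell}\theta_j$ events, it is \emph{filled}. Close it, increase $k_{j\ell}$ by one, and set $\ell\gets\max(\ell-1,0)$.
\end{enumerate}
A batch that is still open after all events of frame $d-1$ \emph{expires} and is closed. If $2^\ell<\Gamma\theta_j\sqrt x$ at this time, the scale of its level grows by one. Otherwise the scale stays the same, and the batch is called \emph{capped}.

\medskip
Informally, an event moves up when it would push the balance of a level too far outward. Higher levels absorb larger fluctuations but need larger stocks. The scale adapts so that these stocks are not renewed too often and not too many orders are postponed at once.

\begin{obs}\label{obs:feasible}
STOCK is in PLAN-NEW-SINGLE and always computes a solution.
\end{obs}

\begin{proof}[Reason]
Consider an open batch of level $j$. Its number of slots of type $\tau$ minus its number of agents of type $\tau$ equals $2c_1\theta_j$ minus the increase in coordinate $\tau$ of $h_j$ over the events of the batch. By (\ref{eq:h}), this is never negative, so every agent finds a slot. The slot starts no earlier than the date of the batch, which is after the release. Slots do not collide by Lemma~\ref{lem:page}. The bookkeeping between two releases can be carried out at the second one.
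\end{proof}

\section{Competitive Ratio Upper Bound}\label{sec:upper}

We show that $Q$ fluctuates much only when the optimal solution pays for it, that high levels therefore receive few events, and that the calendar is therefore never much overloaded.

\subsection{Fluctuations}

Apply Lemma~\ref{lem:modes} to an optimal solution. Let $Q^*$ be the vector that counts the agents released so far, minus the sum of $\mu^*_f$ over the frames that have ended. Let $Z=Q-Q^*$. A \emph{moment} is a release, or the end of a frame $f$ at which STOCK's vector $\mu$ or the vector $\mu^*_f$ is nonzero. There are at most $3m$ moments, and every event is one. The step $\zeta\in X$ of $Z$ is $0$ at a release and $\mu^*_f-\mu$ at the end of frame $f$. The \emph{weight} of a moment is
\[
\rho=\|Q^*\|+|\ip Z\zeta|,
\]
where $Q^*$ and $Z$ are taken just before the moment.

\begin{lem}\label{lem:weight}
The total weight of all moments is $\OO(\OPT)$.
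\end{lem}

\begin{proof}
The \emph{window} of an agent is the interval of frames from its release to its start in the optimal solution. Let $A_f$ be the number of windows that contain frame $f$. Then $\sum_fA_f\le\OPT$, and $\|Q^*\|\le A_f+\OO(1)$ during frame $f$ by Lemma~\ref{lem:modes}.

The sum of $A_f$ over all releases, with $f$ the frame of the release, is at most the number of ordered pairs of intersecting windows. Of two intersecting windows, one contains the last frame of the other. At most $n\lambda$ agents start in any frame, so there are at most $2n\lambda\sum_fA_f$ such pairs. The sum of $\|Q^*\|$ over all moments is thus $\OO(\OPT)$.

At the end of frame $f$, the coordinatewise minimum $\mu'$ of $\mu^*_f$ and $Q$ is a mode vector that STOCK could have picked. Hence $\ip Q\zeta\le\ip Q{\mu^*_f-\mu'}\le\alpha^2$, and so $\ip Z\zeta\le\alpha^2+\alpha\|Q^*\|$. The positive values of $\ip Z\zeta$ therefore sum to $\OO(\OPT)$. Since $Z$ starts at zero,
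\[
2\sum\ip Z\zeta=\|Z_{\mathrm{final}}\|^2-\sum\|\zeta\|^2\ge-3m\alpha^2 .
\]
The negative values thus also sum to $\OO(\OPT)$ in absolute value.
\end{proof}

We call a moment \emph{$R$-heavy} if its weight exceeds $R$.

\begin{lem}\label{lem:stable}
There is a constant $c_2$, independent of $\gamma$ and $\Gamma$, such that, for every $R\ge1$, the vector $Q$ changes by at most $c_2R$ in norm over any sequence of consecutive moments of which at most $R$ are $R$-heavy.
\end{lem}

\begin{proof}
If all these moments are heavy, the change is at most $\alpha R$. Otherwise, consider the part from just before the first non-heavy moment to just before the last one. The other moments change $Q$ by at most $\alpha(R+1)$. At both ends of the part, $\|Q^*\|\le R$.

Follow $Z$ through the part but omit the steps of the heavy moments. The resulting sequence $z$ stays within $\alpha R$ of $Z$, so each of its steps satisfies $|\ip z\zeta|\le(1+\alpha^2)R$. By Lemma~\ref{lem:cycling}(b), $Z$ changes by at most $c_1(1+\alpha^2)R+\alpha R$ over the part. The claim follows from $Q=Z+Q^*$.
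\end{proof}

\subsection{Traffic at High Levels}

We now fix an integer $\gamma\ge2\alpha(c_2+4c_1)+\alpha^2$. Let $N_j$ be the number of events that go to level $j$. The level is \emph{used} if $N_j>0$.

\begin{lem}\label{lem:levels}
We have $\sum_j\theta_jN_j=\OO(\OPT)$. Every used level satisfies $\theta_j=\OO(\sqrt{\OPT})$, and it satisfies $\theta_j=\OO(x)$ when it receives its first event.
\end{lem}

\begin{proof}
Let $\beta(R)$ be the number of $R$-heavy moments. Fix $j\ge1$, let $R=\theta_{j-1}$, and say that an event \emph{passes} if it goes to a level above $j$. Cut the sequence of moments after every $R$-th $R$-heavy one. This gives a first interval and at most $\lfloor\beta(R)/R\rfloor$ further ones.

Within an interval, let $w$ be the value of $h_j$ at its beginning minus the sum of the steps that have passed since then. The vector $h_j-w$ is the change in $Q-\sum_{j'<j}h_{j'}$ since the beginning of the interval. By Lemma~\ref{lem:stable} and (\ref{eq:h}), it has norm at most $(c_2+4c_1)R$. A passing step $\delta$ satisfies $\ip{h_j}\delta>\gamma R$. It therefore decreases $\|w\|^2$ by
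\[
2\ip w\delta-\|\delta\|^2\ge\bigl(2\gamma-2\alpha(c_2+4c_1)-\alpha^2\bigr)R\ge\theta_j .
\]
No other moment changes $w$. Initially $\|w\|\le c_1\theta_j$, so at most $c_1^2\theta_j$ events pass in the interval. None passes in the first interval, where $w$ starts at zero. Thus
\[
N_{j+1}\le c_1^2\,\theta_j\left\lfloor\beta(\theta_{j-1})/\theta_{j-1}\right\rfloor\le c_1^2\gamma\,\beta(\theta_{j-1}).
\]

A moment of weight $\rho$ contributes at most $2\rho$ to $\sum_j\theta_j\beta(\theta_j)$. Lemma~\ref{lem:weight} and $N_0+N_1\le2m$ now give the first claim. If $N_{j+1}>0$, then $\beta(\theta_{j-1})\ge\theta_{j-1}$. The total weight is then at least $\theta_{j-1}^2$, which gives the second claim. Finally, an event reaches level $j\ge1$ only if $\theta_{j-1}<\ip{h_{j-1}}\delta\le2x\alpha^2$.
\end{proof}

By Lemma~\ref{lem:levels}, there are $\OO(L)$ used levels, and their values $\theta_j$ sum to $\OO(\sqrt{\OPT})$. The scale of level $j$ always satisfies
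\begin{equation}\label{eq:scale}
2^\ell\le2\Gamma\theta_j\sqrt m,
\end{equation}
so it takes $\OO(L)$ values.

\subsection{Load on the Calendar}

\begin{lem}\label{lem:load}
For a suitable constant $\Gamma$, the requests of STOCK satisfy the hypotheses of Lemma~\ref{lem:calendar} with $Y=\OO(\OPT)$ and $H=\OO(L\sqrt{\OPT})$.
\end{lem}

\begin{proof}
Every batch has an event, so the number of requests is at most $m+\OO(\sum_j\theta_jN_j)=\OO(\OPT)$. By (\ref{eq:scale}), every request has $d-t=\OO(\sqrt{\OPT}\sqrt m)=\OO(\OPT)$. This bounds $Y$.

From now on, $k_{j\ell}$ denotes the final value of the counter, and sums range over the $\OO(L^2)$ pairs $(j,\ell)$ for which a batch is opened. The filled batches of such a pair have at least $\theta_j(k_{j\ell}-1)^2/2$ events in total. Hence $\sum\bigl((k_{j\ell}-1)\theta_j\bigr)^2\le2\sum_j\theta_jN_j=\OO(\OPT)$. By the Cauchy--Schwarz inequality,
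\begin{equation}\label{eq:cs}
\sum k_{j\ell}\theta_j=\sum(k_{j\ell}-1)\theta_j+\sum\theta_j=\OO(L\sqrt{\OPT}).
\end{equation}
Fix $u\le t$. We divide the requests counted in (\ref{eq:load}) into three groups.

\emph{Orders made in frames $\le u$.} Such an order belongs to a batch of some scale $\ell$ that was opened in $(u-2^\ell,u]$. If $\ell=0$, it is the single order of frame $u$. For $\ell\ge1$, two batches of the same level and scale $\ell$ are opened at least $2^{\ell-1}$ frames apart. Indeed, either the first one expires, or it is filled and a later batch of scale $\ell-1$ must expire before the scale returns to $\ell$. Thus at most two batches of each pair $(j,\ell)$ contribute, and the group has at most $1+2\sum k_{j\ell}\theta_j$ requests.

\emph{Stocks of batches that are not capped.} Level $j$ has $\sum_\ell(k_{j\ell}-1)$ filled batches, each of which lowers the scale by at most one. Every other batch that is not capped raises the scale, so there are at most $\sum_\ell(k_{j\ell}-1)+\OO(L)$ of those. Each stock has $\OO(\theta_j)$ requests. By (\ref{eq:cs}), the group has $\OO(L\sqrt{\OPT})$ requests.

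\emph{Orders made in $(u,t]$ and stocks of capped batches.} The \emph{lifetime} of a capped batch consists of the $2^\ell$ frames in which it is open. These lifetimes are disjoint within a level, and those of the counted batches meet $[u,t]$. At most two of them per level are not contained in $(u,t]$, and their stocks have $\OO(\sqrt{\OPT})$ requests in total.

Charge every other stock evenly to the frames of its lifetime. Consider a frame by whose end $x$ agents have been released. A capped batch that is open in this frame has $2^\ell\ge\Gamma\theta_j\sqrt x$, and $\OO(\log(x+1))$ levels have been used so far. The frame is thus charged at most
\[
\frac{c_3\log(x+1)}{\Gamma\sqrt x},
\]
where $c_3$ does not depend on $\Gamma$. We fix $\Gamma$ so that this is at most $1$ for all $x\ge1$. A frame without an order then accounts for at most one request. The frame of the $p$-th order has $x\ge p$ and accounts for at most $1+\OO(L/\sqrt p)$ requests. Since there are at most $m$ orders, the group has at most $t-u+\OO(L\sqrt m+\sqrt{\OPT})$ requests.

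Adding the three groups and using $m\le\OPT$ proves the lemma.
\end{proof}

\begin{thm}\label{thm:upper}
On every fixed map, the deterministic PLAN-NEW-SINGLE algorithm STOCK has flowtime
\[
\OO\bigl(\sqrt m\cdot\OPT+m\log(m+1)\sqrt{\OPT}\bigr).
\]
In particular, it is $\OO(\sqrt m\log m)$-competitive, with a constant that depends only on the map.
\end{thm}

\begin{proof}
Consider an agent whose release goes to level $j$. By (\ref{eq:scale}), the date of its batch is $\OO(\theta_j\sqrt m)$ frames after its release. By Lemmas~\ref{lem:calendar} and~\ref{lem:load}, and since $\log Y=\OO(L)$, its slot arrives within $\OO(L\sqrt{\OPT})$ frames of that date. Summing over all agents and using Lemma~\ref{lem:levels} gives the first claim. The second follows from $m\sqrt{\OPT}\le\sqrt m\cdot\OPT$.
\end{proof}

\section{Competitive Ratio Lower Bounds}

We first show that fixing the map does not help rational algorithms. We then show that no algorithm in PLAN-NEW can do much better than STOCK on corridors.

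\subsection{Rational Algorithms in PLAN-NEW}

The next proof uses the alternating traffic of \citet{ma}, released at a rate that a short corridor can just sustain.

\begin{thm}\label{thm:rational}
On every corridor with at least three vertices, every rational or optimally-rational algorithm in PLAN-NEW has flowtime competitive ratio $\Omega(m)$.
\end{thm}

\begin{proof}
Agent $a_i$ is released at time $\lfloor3(i-1)/2\rfloor$. It goes from $v_0$ to $v_2$ if $i$ is odd and from $v_2$ to $v_0$ if $i$ is even. Every agent occupies $v_1$ just before it arrives, so arrival times are distinct. Agents of opposite directions cannot arrive at consecutive times either, since the later one would enter $v_1$ along the edge by which the earlier one leaves it.

We show by induction that $a_i$ arrives at time $2i$. Every time in $[2,2i-1]$ is the arrival time of an earlier agent or is adjacent to the arrival time of an earlier agent of the opposite direction. So $a_i$ cannot arrive before time $2i$. It can arrive at time $2i$ by starting at time $2i-2$. An optimally-rational algorithm thus chooses this arrival time, and a rational one must choose it by (R). The flowtime is at least $m^2/4$.

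Offline, let $a_{4k+1},a_{4k+3},a_{4k+2},a_{4k+4}$ start at times $6k+3,6k+4,6k+6,6k+7$, respectively, and move without waiting. This is a solution in which all service times are at most $7$.
\end{proof}

\subsection{Arbitrary Algorithms in PLAN-NEW}

\begin{thm}\label{thm:lower}
On every corridor with at least four vertices, every deterministic or randomized algorithm in PLAN-NEW has flowtime competitive ratio $\Omega(\sqrt{m\log m})$. This holds even if $m$ is known and all goals lie in the same direction from their start vertices.
\end{thm}

The idea is to release bursts of growing size and to stop at a random point. In each burst, the algorithm must either leave gaps, which are wasted if the bursts stop, or postpone agents. Postponed agents accumulate over logarithmically many burst sizes.

\begin{proof}
We use the types $\mathsf A=(v_0,v_1)$, $\mathsf B=(v_1,v_2)$, $\mathsf C=(v_2,v_3)$, $\mathsf{AB}=(v_0,v_2)$, $\mathsf{BC}=(v_1,v_3)$, and the \emph{filler} $(v_0,v_3)$. These agents can occupy only $v_0$, $v_1$, and $v_2$. For $p\in\{0,1,2\}$, the \emph{cell} $(v_p,t)$ lies on \emph{diagonal} $t-p$. The diagonal never decreases along a path. An agent is \emph{straight} if it always moves toward its goal, in which case it stays on one diagonal. A diagonal is \emph{perfect} if straight agents occupy all three of its cells.

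\medskip\noindent\emph{The random instance.} Let $q$ be a large integer, and set
\[
k_i=\Bigl\lfloor\frac q{q+1-i}\Bigr\rfloor\quad(1\le i\le q),\qquad S=\sum_{i=1}^qk_i,\qquad P=2S+2,\qquad T=qP .
\]
Then $S=\Theta(q\log q)=\Theta(\sqrt{T\log T})$. \emph{Burst} $i$ lasts $2k_i$ time steps. In its first step, it releases $k_i$ agents of each of the types $\mathsf A$ and $\mathsf C$. In its second step, a fair coin decides whether it releases $k_i$ agents of type $\mathsf B$ and $k_i$ fillers, or $k_i$ agents of each of the types $\mathsf{AB}$ and $\mathsf{BC}$.

\emph{Episode} $e$, for $0\le e<q$, consists of the times and the diagonals in $[eP,(e+1)P)$. It draws $\sigma_e$ uniformly from $\{0,\dots,q\}$ and runs bursts $1,\dots,\sigma_e$ back to back from time $eP+2$ on. All random choices are independent. At each time outside the bursts, one filler is released, until there are $m=3T$ agents. At most $2T$ agents appear before time $T$, so fillers are released throughout $[T,2T)$. If $t\le T$ is a multiple of $P$, or if $T\le t\le2T$, then
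\begin{equation}\label{eq:saturated}
\text{the agents released before time $t$ have total distance $3t$.}
\end{equation}
For such $t$, the agents released from time $t$ on cannot use diagonals below $t$, because only fillers are released at times $t$ and $t+1$.

Offline, a filler released at time $t$ outside the bursts takes diagonal $t+1$. If burst $i$ begins at time $t$, its agents fill diagonals $t+1,\dots,t+2k_i$ perfectly, with total service time at most $20k_i^2$. Since $k_i\Pr[\sigma_e\ge i]\le1$, we get $\E[\OPT]\le4m+20qS=\OO(T)$. It now suffices to show that every deterministic algorithm has expected flowtime $\Omega(TS)$. The same bound then holds for randomized algorithms, and some instance in the support has ratio $\Omega(S)$.

\medskip\noindent\emph{Waste.} A cell is \emph{useful} if an agent occupies it on its first visit to a vertex of its shortest path. Agent $a_i$ has exactly $\mathit{dist}_i\le3$ useful cells. Let $W$ be the number of cells on diagonals $0,\dots,T+1$ that are not useful in the algorithm's solution.

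For $T+2\le t\le2T$, statement (\ref{eq:saturated}) shows that the agents released before time $t$ have at least $W$ useful cells on diagonals $\ge t$. At least $W/3$ of them have thus not arrived by time $t$. The flowtime is therefore at least $(T-1)W/3$, and it remains to show that $\E[W]=\Omega(S)$.

An agent that starts on diagonal $d$ and is not straight occupies a non-useful cell on diagonal $d+1$ or $d+2$. At most $W$ such agents thus start on diagonals below $T$. Let $U_e$ be the number of diagonals of episode $e$ that are not perfect in the end. Each of them has a non-useful cell or a useful cell of such an agent. Hence
\begin{equation}\label{eq:U}
\textstyle\sum_eU_e\le4W .
\end{equation}
Call an agent of a burst of episode $e$ \emph{stray} if it is not straight or starts on a diagonal $\ge(e+1)P$. By (\ref{eq:saturated}) and the remark after it, the diagonals below $(e+1)P$ have at least one non-useful cell for each agent of the second kind. All other stray agents are not straight and start on diagonals below $T$. The number $F_e$ of stray agents of episode $e$ thus satisfies
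\begin{equation}\label{eq:F}
F_e\le2W .
\end{equation}

\noindent\emph{One episode.} Condition on all episodes before $e$. Toss all $q$ coins of episode $e$, and consider the run in which all $q$ bursts occur. This run is independent of $\sigma_e$, and the actual run agrees with it through burst $\sigma_e$.

Call a diagonal of the episode \emph{open} if, according to the paths fixed so far, it holds a straight agent but is not perfect. Let $D_i$ be the number of open diagonals after burst $i$, and let $D_0$ be their number just before burst $1$. If $\sigma_e=i$, only fillers can still be added to these diagonals, and a straight filler needs a whole diagonal. Hence $U_e\ge D_{\sigma_e}$.

Let $f_i$ of the $2k_i$ agents released in the first step of burst $i$ be stray. At most $2D_{i-1}$ of the others are put on diagonals that were already open. The rest are put on diagonals of the episode that held no straight agent before. Let $p_1$ of these diagonals receive one agent, and let $p_2$ receive two, namely an $\mathsf A$ and a $\mathsf C$. Then
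\[
p_1+2p_2\ge2k_i-2D_{i-1}-f_i .
\]
All these paths are fixed before the coin is revealed. If the coin brings agents of type $\mathsf B$ and fillers, the $p_1$ diagonals stay open. Otherwise the $p_2$ diagonals stay open. Thus $\E[D_i]\ge\E[p_1+p_2]/2$, which gives $\E[4D_i+2D_{i-1}+f_i]\ge2k_i$. Summing over $i$ yields $\E[6\sum_{i=0}^qD_i+\sum_{i=1}^qf_i]\ge2S$. Since $\sigma_e$ is uniform, we obtain
\begin{equation}\label{eq:episode}
\E\bigl[\,6U_e+F_e\mathbf 1[\sigma_e=q]\bigm|\text{earlier episodes}\,\bigr]\ge\frac{2S}{q+1}.
\end{equation}

\noindent\emph{All episodes.} Let $I_e$ indicate that no episode before $e$ runs all $q$ bursts. Then $\E[I_e]\ge(q/(q+1))^q>1/3$, and at most one episode has both $I_e=1$ and $\sigma_e=q$. By (\ref{eq:U}), (\ref{eq:F}), and (\ref{eq:episode}),
\[
26\,\E[W]\ge\sum_{e}\E\bigl[I_e\bigl(6U_e+F_e\mathbf 1[\sigma_e=q]\bigr)\bigr]\ge\frac q3\cdot\frac{2S}{q+1}\ge\frac S3 .\qedhere
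\]
\end{proof}

Together with the $\OO(m)$ upper bound of \citet{ma} for rational algorithms, our three theorems give the following corollary.

\begin{cor}
On every fixed corridor with at least four vertices, the best flowtime competitive ratio lies between $\Omega(\sqrt{m\log m})$ and $\OO(\sqrt m\log m)$, both in PLAN-NEW-SINGLE and in PLAN-NEW, with or without randomization. All rational algorithms in these classes have ratio $\Theta(m)$.
\end{cor}

\section{Conclusions}

We showed that the linear flowtime ratio of online MAPF without rerouting can be avoided on every fixed map. An algorithm that delays agents on purpose achieves ratio $\OO(\sqrt m\log m)$ without any knowledge of future arrivals. On corridors with at least four vertices, this is optimal up to a factor of $\OO(\sqrt{\log m})$, so neither randomization nor planning for several agents at once can gain more than that factor. Rational algorithms remain linear there.

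Three questions remain open: (1) closing the gap of $\sqrt{\log m}$, (2) achieving a similar ratio with a constant that is polynomial in the size of the map, and (3) deciding whether a sublinear ratio is possible without rerouting when the map may grow arbitrarily with $m$.

\section*{Appendix: Proof of Lemma \ref{lem:cycling}}

\begin{proof}
We first prove the following claim for some constant $c$. If $\ip{z_t}{\delta_t}\le R$ and $\|z_t\|\le\|z_k\|$ for all $t<k$, then $\|z_k-z_0\|\le cR$.

Since $X$ is finite, there is a constant $\kappa\ge1$ such that, for every $X'\subseteq X$ and every vector $z$, the orthogonal projection of $z$ onto the span of $X'$ has norm at most $\kappa\max_{\delta\in X'}|\ip z\delta|$. The maximum over the empty set is $0$. Let $\Lambda=1+2\alpha\kappa+\alpha^2$ and $z=z_k$. By the pigeonhole principle, there is a number $\eta=\Lambda^iR$ with $0\le i\le|X|$ such that no $\delta\in X$ has $\eta<|\ip z\delta|\le\Lambda\eta$. Let $X'=\{\delta\in X:|\ip z\delta|\le\eta\}$, and let $p$ be the projection of $z$ onto the span of $X'$. Then $\|p\|\le\kappa\eta$.

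Suppose that $\|z_0-z\|>2\kappa\eta$, and let $u$ be the last index with $\|z_u-z\|>2\kappa\eta$. For $u\le t<k$, we have $\|z_t-z\|\le2\kappa\eta+\alpha$ and therefore
\[
\ip z{\delta_t}\le R+\alpha(2\kappa\eta+\alpha)\le\Lambda\eta .
\]
If $\delta_t\in X'$, then $\ip{z-p}{\delta_t}=0$. Otherwise $\ip z{\delta_t}<-\Lambda\eta$, and so $\ip{z-p}{\delta_t}<-\Lambda\eta+\alpha\kappa\eta<0$. The vector $w=z_u-z=-\sum_{t=u}^{k-1}\delta_t$ thus satisfies $\ip{z-p}w\ge0$. It follows that
\[
\|z_u\|^2-\|z\|^2=2\ip zw+\|w\|^2\ge2\ip pw+\|w\|^2\ge\|w\|\bigl(\|w\|-2\kappa\eta\bigr)>0,
\]
which is a contradiction. The claim holds with $c=2\kappa\Lambda^{|X|}$.

For (a), apply the claim to the prefix that ends at a point of largest norm. For (b), apply it to this prefix and also to the remaining suffix in reverse. The latter is allowed because $X=-X$ and $\ip{z_{t+1}}{-\delta_t}=-\ip{z_t}{\delta_t}-\|\delta_t\|^2\le R$. Both parts hold with $c_1=\lceil2c\rceil$.
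\end{proof}

\end{document}
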